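# The Asymptotic Minimax Risk of Sparse Regression over Gaussian Designs of a Given Rank

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mahdavi, Zhang and Jin derive their lower bound for exp-concave optimization from a regression problem with an $s$-sparse parameter in $\mathbb R^d$ and a singular covariance matrix. We determine how hard such a problem can be made. For $T$ samples, standard Gaussian noise, and Gaussian features with a known covariance of rank at most $k\le d$, the largest minimax excess risk is $(1+o(1))\,u/(T-u)$, where

$$(1-u/k)^k\,(1-u/T)^T\,e^{u}=(s/d)^{2s},$$

provided that $k\to\infty$, $d/s\to\infty$ and $s\log(d/s)=O(T)$. We also obtain the corresponding formula for fixed designs.

## 1 Statement of the Results

The errata (Mahdavi et al., 2015b) to Mahdavi et al. (2015a) considers the following model. We observe $T$ independent copies of $(X,Y)$, where $X\sim P_X$, $Y\mid X\sim\mathcal N(X^\top\mathbf w_*,1)$, and $\mathbf w_*\in\mathbb R^d$ has at most $s$ nonzero entries. For square loss, the excess risk of $\widehat{\mathbf w}$ equals $\|\widehat{\mathbf w}-\mathbf w_*\|_C^2$, where $C=\mathrm E[XX^\top]$. Define

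$$\mathfrak M_T(s,P_X)=\inf_{\widehat{\mathbf w}}\ \sup_{\|\mathbf w_*\|_0\le s}\mathrm E\,\|\widehat{\mathbf w}-\mathbf w_*\|_C^2 .$$

The estimator may depend on $P_X$ and need not be sparse.

To rule out strong convexity, the errata chooses a random matrix $C$ of rank $k<d$. It then applies Fano's inequality, using a lower bound on the sparse eigenvalues of $C$. We ask for the largest lower bound that any matrix of rank $k$ can give, by any method of proof.

Let $H=s\log(d/s)$ and

$$\Psi(u)=-k\log\Big(1-\frac uk\Big)-T\log\Big(1-\frac uT\Big)-u,\qquad 0\le u<\min(k,T).$$

This function is convex and increases from $0$ to $\infty$. Let $u_*$ be the solution of $\Psi(u_*)=2H$. Unless stated otherwise, limits are taken along sequences of $(s,k,d,T)$ with

$$d/s\to\infty,\qquad k\to\infty,\qquad k\le d,\qquad H=O(T).\tag{1}$$

**Theorem 1.** *Under (1),*

$$\sup_{\operatorname{rank}(C)\le k}\mathfrak M_T\big(s,\mathcal N(0,C)\big)=(1+o(1))\,\frac{u_*}{T-u_*}.$$

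*If $C=\Phi^\top\Phi$, where $\Phi\in\mathbb R^{k\times d}$ has independent $\mathcal N(0,1)$ entries, then the ratio of its minimax risk to this supremum tends to $1$ in probability.*

Thus the hardest sparse problem has asymptotically the risk of ordinary least squares with $u_*$ parameters. The rank and the sample size enter $u_*$ symmetrically. Rescaling the columns of $\Phi$ does not change the risk, so we may also require $\operatorname{tr}(C)=d$, as the errata does.

The lower bound does not need Gaussian features.

**Theorem 2.** *Assume (1), and let $\mathbf z\in\mathbb R^k$ be any random vector with $\mathrm E[\mathbf z\mathbf z^\top]=I$. There is a matrix $\Phi\in\mathbb R^{k\times d}$ of rank $k$ such that the law $P_X$ of $\Phi^\top\mathbf z$ satisfies*

$$\mathfrak M_T(s,P_X)\ge(1-o(1))\,\frac{u_*}{T-u_*}.$$

*The $o(1)$ term does not depend on the law of $\mathbf z$.*

For a fixed design $\mathbf X\in\mathbb R^{T\times d}$, let $\mathfrak M(s,\mathbf X)$ be the minimax value of $\frac1T\mathrm E\|\mathbf X(\widehat{\mathbf w}-\mathbf w_*)\|^2$ over $s$-sparse $\mathbf w_*$, with the same noise.

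**Theorem 3.** *Let $k\le\min(d,T)$. If $s<k$, every design of rank at most $k$ satisfies $\mathfrak M(s,\mathbf X)\le b/T$, where $b\in[s,k)$ solves*

$$s\log\frac sb+(k-s)\log\frac{k-s}{k-b}=2\log\binom ds.\tag{2}$$

*Whenever $k\to\infty$ and $d/s\to\infty$,*

$$\sup_{\operatorname{rank}(\mathbf X)\le k}\mathfrak M(s,\mathbf X)=(1+o(1))\,\frac kT\left(1-\Big(\frac sd\Big)^{2s/k}\right).$$

**Consequence for the errata.** Its matrix is shown to be singular for $s=O(d/\log d)$, so its parameters satisfy $d/s\to\infty$. With Gaussian features and $H=O(T)$, Theorem 1 gives the best bound available at those parameters. That bound is $O(d\log\log d/(T\log d))$, so the order $d/T$ requires $s$ proportional to $d$. Lower bounds of order $d/T$ do hold for other constructions (Shamir, 2015).

**Earlier work.** The rate $H/T$ under sparse eigenvalue conditions is due to Raskutti et al. (2011). For fixed designs, Rigollet and Tsybakov (2011) identified the role of the rank, with worst-case order $\min(k,H)/T$. Verzelen (2012) showed that for Gaussian designs the worst-case risk grows exponentially in $H/T$, with unspecified constants in the exponent. The sharp value $2H/T$ is known for orthogonal designs (Donoho et al., 1992), and for isotropic Gaussian designs with $s/d\to0$ and $s\log d=o(T)$ (Su and Candès, 2016; Guo et al., 2024). Our formula reduces to $2H/T$ when $H=o(\min(k,T))$. To our knowledge, the sharp dependence on the rank is new for both random and fixed designs.

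The lower bound uses a sparse superposition code with unequal powers (Joseph and Barron, 2014; Venkataramanan et al., 2014). It rests on the known phenomenon that a random code above capacity is as hard to estimate as a Gaussian vector (Merhav et al., 2010).

The fixed-design upper bound is related to the single-crossing property of Guo et al. (2011). For random designs we borrow the overlap method used for random linear estimation with product priors (Barbier and Macris, 2019; Barbier et al., 2020). Our priors are arbitrary, so the overlap need not concentrate around a constant, and we work conditionally on the true parameter.

The upper bounds do not supply an efficient estimator, and the sharp formulas do not cover $s$ proportional to $d$.

## 2 Proof of the Lower Bound

We first record some properties of $\Psi$. We have $\Psi'(u)=\frac k{k-u}+\frac T{T-u}-1\ge1$, and $\Psi'(u)\le2/\varepsilon$ for $u\le(1-\varepsilon)\min(k,T)$. Moreover, $\Psi(u)$ is at least each of $-k\log(1-u/k)$ and $-T\log(1-u/T)$. Hence

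$$\tfrac12\min(H,k,T)\le u_*\le\min\big\{2H,\ k(1-e^{-2H/k}),\ T(1-e^{-2H/T})\big\}.\tag{3}$$

Under (1), it follows that $u_*\to\infty$ and that $u_*/T$ is bounded away from $1$.

For $p\ge0$, let $u(p)\in[0,\min(k,T))$ be defined by

$$p=\frac{u}{(k-u)(T-u)},\qquad\text{so that}\qquad \frac{dp}{p}=\Psi'(u)\,\frac{du}{u}.\tag{4}$$

Let the rows $\mathbf z_1,\dots,\mathbf z_T$ of $Z\in\mathbb R^{T\times k}$ be independent copies of $\mathbf z$. Put

$$S=Z^\top Z,\qquad \Gamma(p)=p(I+pS)^{-1},\qquad D(p)=\operatorname{tr}\big(S\Gamma(p)\big).$$

Then $\operatorname{tr}\Gamma(p)=p(k-D(p))$. The next lemma adapts the leverage score argument of Mourtada (2022).

**Lemma 1.** *For $p>0$, we have $\mathrm E D(p)\le u(p)+1$ and $\operatorname{Var}D(p)\le\mathrm E D(p)$. If $u(p)\le(1-\varepsilon)\min(k,T)$, then*

$$\int_0^p\mathrm E\big(D(t)-u(t)\big)_+\frac{dt}t\le K_\varepsilon\sqrt{u(p)},$$

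*where $K_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* Define $\Gamma_i$ and $D_i$ by deleting row $i$, and let $h_i=\mathbf z_i^\top\Gamma_i\mathbf z_i$. The Sherman–Morrison formula gives

$$D=\sum_{i=1}^T\frac{h_i}{1+h_i},\qquad 0\le D-D_i=\frac{\mathbf z_i^\top\Gamma_i^2\mathbf z_i}{p(1+h_i)}\le\frac{h_i}{1+h_i}\le1 .$$

By the Efron–Stein inequality, $\operatorname{Var}D\le\sum_i\mathrm E(D-D_i)^2\le\mathrm ED$.

Write $\bar D=\mathrm ED$. We have $\mathrm Eh_i=p(k-\mathrm ED_i)\le p(k-\bar D+1)$, so Jensen's inequality yields

$$\bar D\le(T-\bar D)\,\mathrm Eh_1\le p(T-\bar D)(k-\bar D+1).$$

If $v=\bar D-1$ is positive, then $v\le p(T-v)(k-v)$, which means $v\le u(p)$.

For $t\le p$ we also have $\mathrm ED(t)\le tkT\le u(t)/\varepsilon^2$. Therefore

$$\mathrm E(D(t)-u(t))_+\le\min\Big\{\frac{u(t)}{\varepsilon^2},\ 1+\sqrt{u(t)+1}\Big\}\le\frac{3\sqrt{u(t)}}{\varepsilon^2}.$$

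We integrate this using (4) and $\Psi'\le2/\varepsilon$. $\square$

We also use the standard soft covering bound.

**Lemma 2** (see Hayashi (2006))**.** *Let $(U,V)$ have information density $\iota=\log\frac{dP_{V|U}}{dP_V}(V)$, and let $U_1,\dots,U_M$ be independent copies of $U$. Then*

$$\mathrm E\,D_{kl}\Big(\frac1M\sum_{j=1}^MP_{V|U=U_j}\,\Big\|\,P_V\Big)\le\mathrm E\log\big(1+e^\iota/M\big).$$

Suppose $(U,V)$ is jointly Gaussian with mutual information $I$ and canonical correlations $\varrho_i$. Then $\mathrm E\iota=I=-\frac12\sum_i\log(1-\varrho_i^2)$ and $\operatorname{Var}\iota=\sum_i\varrho_i^2\le2I$. The bound in Lemma 2 is therefore at most

$$\log2+\sqrt{2I}+(I-\log M)_+ .\tag{5}$$

**The prior.** Fix $\varepsilon\in(0,1/2)$. The implied constants below may depend on $\varepsilon$. Let $u=(1-\varepsilon)u_*$, let $p$ correspond to $u$ through (4), and put $\gamma=\varepsilon^3(T-u)$. Then $p\gamma\le\varepsilon^2$ and $kp\gamma\le\varepsilon^2u$. Define

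$$\beta(t)=\tfrac12\big(\Psi(u(t))+k\gamma t\big),\qquad\text{so that}\qquad \beta'(t)=\tfrac12\big(u(t)/t+k\gamma\big).$$

Convexity of $\Psi$ and (3) give $\beta(p)\le(1-\varepsilon+\varepsilon^2)H$. We also have $\beta(p)=O(u)$.

Let $M=\lfloor d/s\rfloor$ and $L=\lceil\beta(p)/\log M\rceil$. Since $s\log M=(1-o(1))H$, eventually $L\le s$. Since $u\to\infty$ and $M\to\infty$, we have $L=o(u)$. Choose $0=p_0<p_1<\dots<p_L=p$ with

$$\beta(p_l)-\beta(p_{l-1})\le\log M .$$

Take $L$ disjoint blocks of $M$ coordinates. In block $l$, choose one coordinate of $\mathbf w_*$ uniformly, independently of the other blocks, and set it to $\sqrt{p_l-p_{l-1}}$. All other coordinates are zero.

Let $\Phi$ have independent $\mathcal N(0,1)$ entries, independent of $Z$ and $\mathbf w_*$. Write $\theta=\Phi\mathbf w_*=\theta_1+\dots+\theta_L$, with one term per block. The vector of responses is $\mathbf y=Z\theta+\xi$, where $\xi\sim\mathcal N(0,I_T)$. Revealing $Z$ can only help the learner, so the minimax risk for a given $\Phi$ is at least

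$$\mathcal B(\Phi)=\mathrm E\big[\|\theta-\mathrm E[\theta\mid\mathbf y,Z,\Phi]\|^2\ \big|\ \Phi\big].$$

**Comparison with a Gaussian prior.** Append to $\mathbf y$ the observation $\sqrt\gamma\,\theta+\xi'$, with independent $\xi'\sim\mathcal N(0,I_k)$. The combined observation is $V=A\theta+\zeta$, where $A^\top A=S+\gamma I$ and $\zeta$ is standard Gaussian. Take independent vectors $\mathbf g_l\sim\mathcal N(0,(p_l-p_{l-1})I_k)$, and set

$$V_l=A(\mathbf g_1+\dots+\mathbf g_l+\theta_{l+1}+\dots+\theta_L)+\zeta,\qquad 0\le l\le L.$$

Let $f_l$ be the density of $V_l$ given $(Z,\Phi)$. It does not depend on block $l$ of $\Phi$, and it is the average of $f_{l-1}$ over that block. Writing $h$ for differential entropy, we obtain

$$h(V_l\mid Z,\Phi)-h(V_{l-1}\mid Z,\Phi)=\mathrm E\,D_{kl}(f_{l-1}\|f_l).$$

By data processing, removing the common summand $A(\theta_{l+1}+\dots+\theta_L)$ cannot decrease this divergence. We may then apply Lemma 2, conditionally on $Z$, to the channel from $\mathbf g_l$ to $A(\mathbf g_1+\dots+\mathbf g_l)+\zeta$. Its mutual information is

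$$\begin{aligned}
I_l&=\frac12\int_{p_{l-1}}^{p_l}\operatorname{tr}\Big[(S+\gamma I)\big(I+t(S+\gamma I)\big)^{-1}\Big]dt
\le\frac12\int_{p_{l-1}}^{p_l}\Big(\frac{D(t)}t+k\gamma\Big)dt\\
&\le\beta(p_l)-\beta(p_{l-1})+\frac12\int_{p_{l-1}}^{p_l}\big(D(t)-u(t)\big)_+\frac{dt}t .
\end{aligned}$$

Lemma 1 gives $\sum_l\mathrm EI_l=O(u)$ and $\sum_l\mathrm E(I_l-\log M)_+=O(\sqrt u)$. Summing (5) over $l$ and using the Cauchy–Schwarz inequality,

$$h(V_L\mid Z,\Phi)-h(V\mid Z,\Phi)\le L\log2+O(\sqrt{Lu})+O(\sqrt u)=o(u).$$

Since $V_L$ is Gaussian given $Z$, this shows

$$I(\theta;V\mid Z,\Phi)\ge\tfrac12\mathrm E\log\det\big(I+p(S+\gamma I)\big)-o(u).\tag{6}$$

Without conditioning on $\Phi$, the vector $\theta$ is exactly $\mathcal N(0,pI)$. Hence

$$I(\theta;\mathbf y\mid Z,\Phi)\le h(\mathbf y\mid Z)-h(\xi)=\tfrac12\mathrm E\log\det(I+pS).\tag{7}$$

The difference of the left sides of (6) and (7) is $I(\theta;\sqrt\gamma\theta+\xi'\mid\mathbf y,Z,\Phi)$. By the Gaussian maximum entropy bound, it is at most $\frac\gamma2\mathrm E\mathcal B(\Phi)$. Using $\Gamma(p)\preceq pI$, we conclude that

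$$\gamma\,\mathrm E\mathcal B(\Phi)\ge\mathrm E\log\det\big(I+\gamma\Gamma(p)\big)-o(u)\ge\frac{\gamma\,\mathrm E\operatorname{tr}\Gamma(p)}{1+\varepsilon^2}-o(u).$$

By Lemma 1, $\mathrm E\operatorname{tr}\Gamma(p)\ge p(k-u-1)$, and this equals $(1-o(1))u/(T-u)$ because $k-u\ge\varepsilon k\to\infty$. Therefore

$$\mathrm E\mathcal B(\Phi)\ge\frac{1-o(1)}{1+\varepsilon^2}\cdot\frac u{T-u}.$$

As $u_*/T$ is bounded away from $1$, letting $\varepsilon\to0$ slowly gives

$$\mathrm E\mathcal B(\Phi)\ge(1-o(1))\frac{u_*}{T-u_*}.\tag{8}$$

The matrix $\Phi$ has rank $k$ almost surely, and none of the estimates depends on the law of $\mathbf z$. This proves Theorem 2. $\square$

## 3 Proof of the Upper Bound

From now on, $Z$ has independent $\mathcal N(0,1)$ entries. Write $C=\Phi^\top\Phi$, where the nonzero rows of $\Phi\in\mathbb R^{k\times d}$ are linearly independent. The learner can recover the columns of $Z$ that correspond to those rows and simulate the others. It therefore suffices to estimate $\theta$ in squared Euclidean norm from $Z$ and $\mathbf y=Z\theta+\xi$, where

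$$\theta\in\Theta=\{\Phi\mathbf w:\|\mathbf w\|_0\le s\}.$$

An estimate of $\theta$ can be projected onto the range of $\Phi$ to produce $\widehat{\mathbf w}$. The set $\Theta$ is a union of $N=\binom ds$ subspaces of dimension at most $s$, and $\log N\le H+s=(1+o(1))H$.

It is enough to bound the Bayes risk of every finitely supported prior on $\Theta$. Indeed, suppose $m$ exceeds the supremum of these risks, and let $P_0$ be the law of the data at $\theta=0$. The estimators in $L^2(P_0)$ with risk at most $m$ at a given $\theta$ form a convex set. This set is closed by Fatou's lemma, and hence weakly closed. For $\theta=0$ it is a weakly compact ball. Any finitely many of these sets intersect, by the finite minimax theorem, so all of them do. The same argument applies to fixed designs.

### 3.1 A Lower Bound on the Score

Our starting point is obtained by integrating de Bruijn's identity with the Fisher information inequality.

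**Lemma 3** (Stam (1959); see Dembo et al. (1991))**.** *Let $U\in\mathbb R^n$ have finite second moments and a smooth density $f$ with $J=\mathrm E\|\nabla\log f(U)\|^2<\infty$. For independent $\mathbf g\sim\mathcal N(0,I_n)$ and $t>0$,*

$$h(U+\sqrt t\,\mathbf g)-h(U)\le\frac n2\log\Big(1+\frac{tJ}n\Big).$$

**Lemma 4.** *Let $\mathbf v$ be finitely supported in a union of $N$ subspaces of $\mathbb R^n$ of dimension at most $s<n$. Let $\mathbf y=\mathbf v+\xi$ with independent $\xi\sim\mathcal N(0,I_n)$, and put $\bar{\mathbf r}=\mathrm E[\xi\mid\mathbf y]$. For every $t>0$ and every $B\succ0$ with eigenvalues $b_1\le\dots\le b_n$,*

$$n\log\Big(1+\frac tn\,\mathrm E[\bar{\mathbf r}^\top B\bar{\mathbf r}]\Big)\ge\sum_{i=1}^{n-s}\log(1+tb_i)-2\log N .$$

*Proof.* Let $\mathbf y'=\mathbf y+\sqrt tB^{1/2}\mathbf g$. The score of $\mathbf y$ is $-\bar{\mathbf r}$. By Lemma 3 applied to $B^{-1/2}\mathbf y$, the left side is at least $2(h(\mathbf y')-h(\mathbf y))$.

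Enlarge each subspace to dimension $s$, and let $j$ be the index of the first one that contains $\mathbf v$. Then

$$h(\mathbf y')-h(\mathbf y)\ge h(\mathbf y'\mid j)-h(\mathbf y\mid j)-\log N.$$

Given $j$, split vectors into components parallel and orthogonal to that subspace. The components $\mathbf y_\parallel$ and $\mathbf y_\perp$ are independent, and $\mathbf y_\perp$ is standard Gaussian. Also,

$$h(\mathbf y'_\parallel\mid\mathbf y'_\perp,j)\ge h(\mathbf y'_\parallel\mid\mathbf y_\perp,\mathbf g,j)=h(\mathbf y_\parallel\mid j).$$

Consequently

$$h(\mathbf y'\mid j)-h(\mathbf y\mid j)\ge h(\mathbf y'_\perp\mid j)-h(\mathbf y_\perp\mid j)=\tfrac12\mathrm E\log\det(I+tB_\perp),$$

where $B_\perp$ is the compression of $B$ to the orthogonal complement. Cauchy's interlacing theorem completes the proof. $\square$

**Lemma 5.** *Let $\mathbf v$ be finitely supported in a union of $N=\binom ds$ subspaces of $\mathbb R^k$ of dimension at most $s$. Let $b$ be the Bayes risk of estimating $\mathbf v$ from $\mathbf v+\xi$. Then $b<k$, and if $b>s$, the left side of (2) is at most $2\log N$. As $d/s\to\infty$, uniformly over $k$ and the prior,*

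$$b\le(1+o(1))\,b_0,\qquad b_0=k(1-e^{-2H/k}).$$

*Proof.* We have $b=k-\mathrm E\|\bar{\mathbf r}\|^2<k$. If $b>s$, apply Lemma 4 with $B=I$ and $1+t=\frac{b(k-s)}{s(k-b)}$. Then $1+t(1-b/k)=b/s$, and rearranging gives the claim about (2).

The left side of (2) equals $\int_0^b(1-s/v)_+\frac k{k-v}\,dv$. Both factors are nondecreasing, so Chebyshev's integral inequality gives

$$\Big(1-\frac sb\log\frac{eb}s\Big)\,k\log\frac k{k-b}\le2\log N.\tag{9}$$

Suppose $b\ge(1+\varepsilon)b_0$ along a sequence, for a fixed $\varepsilon>0$. Since $b<k$, we get $H=O(k)$. Hence $b_0$ is of order $H$, and $s=o(b)$. Now (9) gives $b\le k(1-e^{-(2+o(1))H/k})=(1+o(1))b_0$, a contradiction. $\square$

### 3.2 The Case $\min(k,H)=o(T)$

We need two tail bounds for Gaussian matrices.

**Lemma 6** (Davidson and Szarek (2001); Chen and Dongarra (2005))**.** *Let $\sigma$ be the smallest singular value of a $T\times m$ standard Gaussian matrix, where $2\le m\le T/2$. For $t>0$,*

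$$\Pr[\sigma\le\sqrt T-\sqrt m-t]\le e^{-t^2/2},\qquad\Pr[\sigma\le t\sqrt T]\le(2et)^{T/2}.$$

Let $\rho$ be the infimum of $\|Z\mathbf v\|/\|\mathbf v\|$ over nonzero $\mathbf v\in\Theta-\Theta$. This set is a union of at most $N^2$ subspaces of dimension at most $2s=o(T)$. Since $\log N=O(T)$, a union bound gives $\Pr[\rho\le t\sqrt T]\le(Kt)^{T/2}$ for a constant $K$. Thus $\mathrm E\rho^{-4}=O(T^{-2})$ under (1).

Fix a finitely supported prior $\pi$ on $\Theta$. Let $\theta^0$ be the true parameter, and let $\theta^1,\theta^2$ be independent draws from the posterior. Given $(Z,\mathbf y)$, these three vectors are independent and identically distributed. Put

$$\mathbf r^a=\mathbf y-Z\theta^a,\qquad \Delta^a=\theta^0-\theta^a,\qquad R_{ab}=\mathbf r^a\cdot\mathbf r^b .$$

Each $\mathbf r^a$ is standard Gaussian and independent of $Z$. We have $\mathbf r^0=\xi$ and $Z\Delta^a=\mathbf r^a-\mathbf r^0$. It follows that, under (1) and uniformly over $\Phi$ and $\pi$,

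$$\mathrm E\|\Delta^1\|^4\le16\,\mathrm E\|\xi\|^4\,\mathrm E\rho^{-4}=O(1).\tag{10}$$

Now suppose $\min(k,H)=o(T)$. The first bound of Lemma 6 gives $\rho\ge(1-o(1))\sqrt T$ with probability tending to one. Here we apply it to $Z$ itself if $k=o(T)$, and use a union bound if $H=o(T)$. By uniform integrability, $\mathrm E\rho^{-2}\le(1+o(1))/T$.

Given $Z$, the vector $Z\theta^0$ lies in a space of dimension at most $k$, so Lemma 5 applies to it. The Bayes risk is therefore

$$\tfrac12\mathrm E\|\Delta^1\|^2\le\mathrm E\Big[\rho^{-2}\cdot\tfrac12\mathrm E\big[\|Z\Delta^1\|^2\mid Z\big]\Big]\le(1+o(1))\frac{b_0}T .$$

By (3), $u_*=o(T)$ and $u_*\le2H$. Hence $-k\log(1-u_*/k)=2H-O(u_*^2/T)=(2-o(1))H$, which gives

$$u_*=(1+o(1))\,b_0.\tag{11}$$

This proves the upper bound in the present case.

### 3.3 The Remaining Case

By passing to subsequences, we may now assume that $H/T$ has a positive finite limit, that $k/T\to\kappa\in(0,\infty]$, and that $u_*/T\to v_*$. By (3), $0<v_*<\min(1,\kappa)$. We must show that the Bayes risks of any sequence of finitely supported priors have limit superior at most $v_*/(1-v_*)$.

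We write $\langle\cdot\rangle$ for the posterior average with $(\theta^0,Z,\xi)$ fixed, and put $\bar{\mathbf r}=\langle\mathbf r^1\rangle$. The following identities connect both the risk and the score to the overlap $R_{01}$.

**Lemma 7.** *For every finitely supported prior,*

$$\mathrm E[R_{00}-R_{01}\mid\theta^0]=\mathrm E\big[R_{01}\,\Delta^1\cdot(\Delta^1-\Delta^2)\mid\theta^0\big],\tag{12}$$

$$\mathrm E\|Z^\top\bar{\mathbf r}\|^2=\mathrm E\big[R_{01}(k+1-R_{11}+R_{01})\big]-T.\tag{13}$$

*Proof.* The posterior weight of $\theta$ is proportional to $\pi(\theta)\exp(-\|\xi+Z(\theta^0-\theta)\|^2/2)$. With $\theta^0$ and $\xi$ fixed, a smooth function $f$ of $Z$ and $\theta^1$ satisfies

$$\frac{\partial\langle f\rangle}{\partial Z_{ij}}=\Big\langle\frac{\partial f}{\partial Z_{ij}}\Big\rangle-\big\langle f\cdot(r^1_i\Delta^1_j-r^2_i\Delta^2_j)\big\rangle .$$

All functions below have polynomial growth, so Gaussian integration by parts is valid.

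Integrating $\langle R_{01}-R_{00}\rangle=\sum_{i,j}\xi_iZ_{ij}\langle\Delta^1_j\rangle$ by parts gives

$$\mathrm E[R_{00}-R_{01}\mid\theta^0]=\mathrm E\big[R_{01}\|\Delta^1\|^2-R_{02}\,\Delta^1\cdot\Delta^2\mid\theta^0\big].$$

Exchanging the indices $1$ and $2$ in the last term proves (12).

Next, $\mathrm E\|Z^\top\bar{\mathbf r}\|^2=\sum_{i,j}\mathrm E[\xi_iZ_{ij}\langle(Z^\top\mathbf r^1)_j\rangle]$. The derivative of $(Z^\top\mathbf r^1)_j$ with respect to $Z_{ij}$ is $r^1_i+Z_{ij}\Delta^1_j$. Integration by parts turns the sum into

$$\mathrm E\big[kR_{01}+(R_{01}-R_{00})-R_{01}(R_{11}-R_{01})+R_{02}(R_{12}-R_{01})\big].$$

The last term has mean zero, as is seen by exchanging the indices $0$ and $2$. This proves (13). $\square$

After a small rescaling of the prior, the overlap is nearly a function of the true parameter. Let $\pi_a$ be the law of $a\theta$ for $\theta\sim\pi$. It is again supported on $\Theta$.

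**Lemma 8.** *Fix $\varepsilon\in(0,1/2)$. There exist $a\in[1-\varepsilon,1]$ and a function $q$ with values in $[-1,1]$ such that, under the prior $\pi_a$,*

$$\mathrm E\big|R_{01}/T-q(\theta^0)\big|=O(T^{-1/4}).$$

*The implied constant may depend on $\varepsilon$, but not on $\Phi$ or $\pi$.*

*Proof.* For $\vartheta\sim\pi$, let

$$F(a)=\log\sum_\theta\pi(\theta)\exp\big(-\|\xi+aZ(\vartheta-\theta)\|^2/2\big).$$

We use the notation of the model with prior $\pi_a$, in which $\theta^0=a\vartheta$. With $W=R_{11}-R_{01}$, differentiation gives

$$F'(a)=-\frac{\langle W\rangle}a,\qquad F''(a)=\frac{\langle(W-\langle W\rangle)^2\rangle-\langle\|\mathbf r^1-\mathbf r^0\|^2\rangle}{a^2}.$$

For every $a$, both $\mathrm E|W|$ and $\mathrm E\|\mathbf r^1-\mathbf r^0\|^2$ are $O(T)$. Integrating $\mathrm EF''$ over $[1-\varepsilon,1]$ therefore yields

$$\int\mathrm E(W-\langle W\rangle)^2\,da=O(T),\qquad\int\mathrm E|F''|\,da=O(T).\tag{14}$$

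Let $G=F-\mathrm E[F\mid\vartheta]$. The Gaussian Poincaré inequality in $(\xi,Z)$, together with (10), gives

$$\mathrm EG(a)^2\le\mathrm E\big[\|\mathbf r^1\|^2(1+\|\Delta^1\|^2)\big]=O(T).$$

On any interval $[a',a'']$, the mean value theorem gives

$$\int_{a'}^{a''}|G'|\le|G(a')|+|G(a'')|+(a''-a')\int_{a'}^{a''}|G''| .$$

Dividing $[1-\varepsilon,1]$ into $\lceil T^{1/4}\rceil$ equal intervals, we obtain $\int\mathrm E|G'|\,da=O(T^{3/4})$. Combined with (14), this shows that $\mathrm E|W-\mathrm E[W\mid\theta^0]|=O(T^{3/4})$ for some $a$.

Let $q(\theta^0)$ be $1-\mathrm E[W\mid\theta^0]/T$, truncated to $[-1,1]$. The claim follows because $\mathrm E|R_{11}-T|=\mathrm E|R_{00}-T|=O(\sqrt T)$ and $|R_{01}|\le(R_{00}+R_{11})/2$. $\square$

A learner can simulate the model with prior $\pi_a$ by replacing $\mathbf y$ with $a\mathbf y+\sqrt{1-a^2}\,\mathbf g$, where $\mathbf g$ is independent standard Gaussian noise. The Bayes risk of $\pi$ is thus at most $(1-\varepsilon)^{-2}$ times that of $\pi_a$. As $\varepsilon$ is arbitrary, we may assume that $\pi$ itself satisfies the conclusion of Lemma 8.

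**Lemma 9.** *For every fixed $q_1\in(0,1-v_*)$, we have $\pi(q<q_1)\to0$.*

*Proof.* Suppose not, and let $\eta=T^{-1/16}$. Along a subsequence, there is an interval in $[-1,q_1]$ of length at most $\eta$ whose preimage $\mathcal A$ under $q$ satisfies $\pi(\mathcal A)\ge c\eta$, for a constant $c>0$. We may assume that its endpoints converge to some $q_0\le q_1$.

We first show that the overlap concentrates under the prior $\pi(\cdot\mid\mathcal A)$, whose model we denote by $\Pr_{\mathcal A}$. Let $\mathcal E$ be the event $|R_{01}/T-q(\theta^0)|>\eta$. In the original model, $\Pr[\mathcal E]=O(T^{-3/16})$. Let $\alpha$ be the original posterior mass of $\mathcal A$. The law of $(Z,\mathbf y,\theta^0,\theta^1)$ under $\Pr_{\mathcal A}$ has density

$$\frac{\mathbf 1\{\theta^0,\theta^1\in\mathcal A\}}{\pi(\mathcal A)\,\alpha}$$

with respect to the original law. Also $\Pr_{\mathcal A}[\alpha\le\delta]=\mathrm E[\alpha\mathbf 1\{\alpha\le\delta\}]/\pi(\mathcal A)\le\delta/\pi(\mathcal A)$. Taking $\delta=T^{-3/32}$, we get

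$$\Pr\nolimits_{\mathcal A}[\mathcal E]\le\frac{\delta+\Pr[\mathcal E]/\delta}{\pi(\mathcal A)}=O(T^{-1/32}).$$

For the rest of this proof, we use the conditioned prior. Under it, $R_{01}/T\to q_0$ in probability, and also in $L^2$ because its fourth moment is bounded. Since $\mathrm ER_{01}=\mathrm E\|\bar{\mathbf r}\|^2$, we have $q_0\ge0$.

Choose $v$ with $v_*<v<\min(1-q_1,\kappa)$. Put $u=vT$, let $p$ correspond to $u$ through (4), and set $B=I+pZZ^\top$. Then $p(k+T)=O(1)$. By (13) and $0\le q_0\le1-v$,

$$\begin{aligned}
\mathrm E[\bar{\mathbf r}^\top B\bar{\mathbf r}]&=q_0T\big(1+p(k-(1-q_0)T)\big)+o(T)\\
&\le(T-u)\big(1+p(k-u)\big)+o(T)=T+o(T).
\end{aligned}\tag{15}$$

On the other hand, apply Lemma 4 to $Z\theta^0\in\mathbb R^T$, conditionally on $Z$, and then use Jensen's inequality. For fixed $t\ge1$, this gives

$$T\log\Big(\frac1t+\frac{\mathrm E[\bar{\mathbf r}^\top B\bar{\mathbf r}]}T\Big)\ge\mathrm E\log\det B-s\,\mathrm E\log(t\|B\|)-2\log N.\tag{16}$$

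Here $\mathrm E\|B\|=O(1)$, $s=o(T)$ and $\log N\le H+o(T)$.

By the Marchenko–Pastur law, $\mathrm ED(p')=u(p')+o(T)$ whenever $p'=O(1/k)$. For $\kappa=\infty$, the same statement follows from $\|ZZ^\top/k-I\|\to0$ in probability. Since $\mathrm ED(p')\le p'kT$, dominated convergence and (4) give

$$\mathrm E\log\det B=\int_0^p\mathrm ED(p')\,\frac{dp'}{p'}=\Psi(u)+o(T).$$

This is the formula of Verdú and Shamai (1999) in our parametrization. Because $\Psi'\ge1$, we have $\Psi(u)-2H\ge u-u_*$. Substituting (15) into (16) and taking limits, we find

$$\log(1+1/t)\ge v-v_*>0 .$$

This is false for large $t$. $\square$

We can now bound the Bayes risk. It equals $\mathrm E\mathcal V$, where $\mathcal V=\langle\Delta^1\cdot(\Delta^1-\Delta^2)\rangle$ is the trace of the posterior covariance.

Write $q=q(\theta^0)$, multiply (12) by $\mathbf 1\{q\ge q_1\}/(qT)$, and take expectations. By Lemma 8 and boundedness of fourth moments, $R_{01}/T-q\to0$ in $L^2$. By (10) and the Cauchy–Schwarz inequality, we may therefore replace $R_{01}/T$ by $q$ on both sides, at a cost of $o(1)$. This gives

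$$\mathrm E\big[\mathcal V\,\mathbf 1\{q\ge q_1\}\big]=\mathrm E\Big[\frac{1-q}q\,\mathbf 1\{q\ge q_1\}\Big]+o(1)\le\frac{1-q_1}{q_1}+o(1).$$

Lemma 9 and (10) show that $\mathrm E[\mathcal V\,\mathbf 1\{q<q_1\}]\to0$. Letting $q_1\uparrow1-v_*$ yields $\limsup\mathrm E\mathcal V\le v_*/(1-v_*)$, as required.

The upper bound holds for every sequence of matrices $C$ of rank at most $k$, and Theorem 2 matches it. Finally, the random variable $\mathcal B(\Phi)(T-u_*)/u_*$ is uniformly at most $1+o(1)$, and by (8) its mean is at least $1-o(1)$. It therefore tends to $1$ in probability. This completes the proof of Theorem 1. $\square$

## 4 Proof of Theorem 3

After an orthogonal change of coordinates, a design of rank at most $k$ consists of a matrix $\Phi\in\mathbb R^{k\times d}$ followed by zero rows. Hence $T\,\mathfrak M(s,\mathbf X)$ equals the minimax risk $m(\Phi)$ of estimating $\theta\in\Theta$ from one observation with law $\mathcal N(\theta,I_k)$. Both upper bounds follow from Lemma 5.

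For the lower bound, consider the Gaussian design with covariance $\Phi^\top\Phi$ and an auxiliary sample size $T'$ such that $k+H=o(T')$. Given $Z$, the least squares estimate of $\theta$ has law $\mathcal N(\theta,S^{-1})$. Adding independent noise changes this to $\mathcal N(\theta,I/\lambda)$, where $\lambda=\lambda_{\min}(S)$. Since $\Theta$ is a cone, rescaling and Lemma 6 give

$$\mathfrak M_{T'}\big(s,\mathcal N(0,\Phi^\top\Phi)\big)\le m(\Phi)\,\mathrm E\lambda^{-1}\le(1+o(1))\,\frac{m(\Phi)}{T'}.$$

By Theorem 1 and (11), the supremum of the left side over $\Phi$ is $(1+o(1))b_0/T'$. Thus $\sup_\Phi m(\Phi)\ge(1-o(1))b_0$, where $b_0=k\big(1-(s/d)^{2s/k}\big)$. $\square$

## References

Jean Barbier and Nicolas Macris. The adaptive interpolation method: a simple scheme to prove replica formulas in Bayesian inference. *Probability Theory and Related Fields*, 174, 2019.

Jean Barbier, Nicolas Macris, Mohamad Dia, and Florent Krzakala. Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Transactions on Information Theory*, 66(7), 2020.

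Zizhong Chen and Jack J. Dongarra. Condition numbers of Gaussian random matrices. *SIAM Journal on Matrix Analysis and Applications*, 27(3), 2005.

Kenneth R. Davidson and Stanislaw J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

Amir Dembo, Thomas M. Cover, and Joy A. Thomas. Information theoretic inequalities. *IEEE Transactions on Information Theory*, 37(6), 1991.

David L. Donoho, Iain M. Johnstone, Jeffrey C. Hoch, and Alan S. Stern. Maximum entropy and the nearly black object. *Journal of the Royal Statistical Society, Series B*, 54(1), 1992.

Dongning Guo, Yihong Wu, Shlomo Shamai, and Sergio Verdú. Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Transactions on Information Theory*, 57(4), 2011.

Yilin Guo, Shubhangi Ghosh, Haolei Weng, and Arian Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344, 2024.

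Masahito Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52(4), 2006.

Antony Joseph and Andrew R. Barron. Fast sparse superposition codes have near exponential error probability for $R<C$. *IEEE Transactions on Information Theory*, 60(2), 2014.

Mehrdad Mahdavi, Lijun Zhang, and Rong Jin. Lower and upper bounds on the generalization of stochastic exponentially concave optimization. In *Proceedings of the 28th Conference on Learning Theory*, pages 1305–1320, 2015a.

Mehrdad Mahdavi, Lijun Zhang, and Rong Jin. Errata of "Lower and upper bounds on the generalization of stochastic exponentially concave optimization". September 2015b.

Neri Merhav, Dongning Guo, and Shlomo Shamai. Statistical physics of signal estimation in Gaussian noise: theory and examples of phase transitions. *IEEE Transactions on Information Theory*, 56(3), 2010.

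Jaouad Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50(4), 2022.

Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10), 2011.

Philippe Rigollet and Alexandre Tsybakov. Exponential screening and optimal rates of sparse estimation. *Annals of Statistics*, 39(2), 2011.

Ohad Shamir. The sample complexity of learning linear predictors with the squared loss. *Journal of Machine Learning Research*, 16, 2015.

A. J. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control*, 2(2), 1959.

Weijie Su and Emmanuel Candès. SLOPE is adaptive to unknown sparsity and asymptotically minimax. *Annals of Statistics*, 44(3), 2016.

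Ramji Venkataramanan, Tuhin Sarkar, and Sekhar Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. *IEEE Transactions on Information Theory*, 60(6), 2014.

Sergio Verdú and Shlomo Shamai. Spectral efficiency of CDMA with random spreading. *IEEE Transactions on Information Theory*, 45(2), 1999.

Nicolas Verzelen. Minimax risks for sparse regressions: ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6, 2012.
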